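\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath,amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{EXAMPLE}{Example}
\newenvironment{example}{\begin{EXAMPLE}\rm}{\rm\end{EXAMPLE}}

\newcommand{\sff}{\mathsf{f}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\sloppy

\title{Limits of the Growth Rate Bound on the Minimum Distance of Irregular Generalized LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative minimum distance of a generalized LDPC (GLDPC) code ensemble is usually bounded below by the first zero $\alpha^*$ of the growth rate of its average weight distribution. We study how far this bound can be improved. The ensembles are binary, with variable node degree $q$ and positive design rate, and may use any mixture of local codes of full support and distance at least $2$. For the layered (Gallager-type) ensemble with $q\ge3$, we prove that the relative distance is $O_q(\rmin^{-q}\alpha^*)$ with high probability, where $\rmin$ is the edge fraction of the rarest orbit of local code coordinates. We then show that this order is attained, by constructing two ensembles whose local codes have identical weight enumerators. One has arbitrarily small relative distance, while for large $q$ the other nearly attains the Gilbert--Varshamov bound. Finally, for $q=2$ we give a mixture of three Hamming codes for which the unstructured ensemble has a minimum distance at least $3\%$ larger than the layered ensemble, although the two have the same growth rate.
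\end{abstract}

\section{Introduction}
Generalized low-density parity-check (GLDPC) codes \cite{Tanner} allow an arbitrary linear block code at each check node (CN) of a Tanner graph. Their minimum distance is commonly estimated by Gallager's method \cite{Gallager}: if the growth rate of the average weight distribution is negative on $(0,\alpha^*)$, then a typical code has no codewords of those relative weights. This was carried out for regular GLDPC codes in \cite{Boutros,Lentmaier}, and growth rates of irregular ensembles were found in \cite{Flanagan}. Mulholland, Flanagan and Paolini \cite{MFP} extended the distance bound to a layered ensemble with a mixture of CN types, in which every variable node (VN) has degree $q$. They evaluated it for mixtures of Hamming codes, and observed that the unstructured ensemble has the same $\alpha^*$.

Less is known about what the method loses. For regular LDPC codes, second moment calculations support the use of the average \cite{Rathi}. For irregular LDPC codes, statistical physics predicts that typical and average weight distributions may differ \cite{Di}. The closest rigorous work we know is that of Barg, Mazumdar and Z\'emor \cite{Barg}. With long random local codes they obtain a somewhat better distance bound on a fixed expander than by averaging over graphs, for instance $0.00380$ against $0.00337$ at rate $0.9$. We are not aware of an earlier converse to the bound for general local codes, or of an earlier example of either kind described below.

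This paper contains three results. First, for the layered ensemble with $q\ge3$, the bound can be improved by at most a factor $O_q(\rmin^{-q})$, whatever the lengths of the local codes (Theorem~\ref{thm:converse}). For transitive local codes, $\rmin$ is simply the edge fraction of the rarest CN type. Second, in the same setting this factor is attained, and no bound computed from local weight enumerators can avoid it (Theorem~\ref{thm:twins}). Indeed, two ensembles can have the same average weight distribution at every block length and typical distances in an arbitrarily large ratio. Third, for $q=2$ even the local codes and their proportions do not determine the typical distance, since the two ensembles of \cite{MFP} can disagree (Theorem~\ref{thm:layers}). Both constructions use very long local codes, and we have not optimized any constants.

\section{Preliminaries and Notation}
We mostly keep the notation of \cite{MFP}. A \emph{CN distribution} is a finite set $I_c$ of types. Type $t$ has a rational edge fraction $\rho_t>0$ and a binary linear local code $\code_t$ of length $s_t$, dimension $k_t$, minimum distance $r_t$ and weight enumerating function (WEF) $A^{(t)}(z)$. A \emph{socket} is a coordinate of a CN. There are $N$ VNs, all of degree $q\ge2$, and $N$ is such that every $\rho_tN/s_t$ is an integer.

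Throughout, we assume that $r_t\ge2$, that no coordinate of a local code is identically zero, and that the design rate $R=1-q(1-\sum_t\rho_tk_t/s_t)$ is positive. Logarithms are natural, $h$ is the binary entropy function, and \emph{w.h.p.} means with probability tending to $1$ as $N\to\infty$. Define
\begin{align*}
a(z)&=\sum_{t\in I_c}\frac{\rho_t}{s_t}\log A^{(t)}(z),\qquad \sff(z)=za'(z),\\
G(\alpha)&=(1-q)h(\alpha)+q\inf_{z>0}\,[a(z)-\alpha\log z],
\end{align*}
and $\alpha^*=\inf\{\alpha>0:G(\alpha)\ge0\}$. Since $\sff(1)=1/2$, the infimum over $z$ is attained at some $z\le1$ when $0<\alpha\le1/2$. The growth rate $G$ is continuous on this interval and $G(1/2)=R\log2$, so $\alpha^*<1/2$. Put $p=q/(q-1)$. From $h(\alpha)\ge-\alpha\log\alpha$ we get
\begin{equation}\label{eq:key}
G(\alpha)\le q\,[a(e\alpha^{1/p})-\alpha].
\end{equation}

An orbit $O$ of the automorphism group of $\code_t$ on its coordinates carries a fraction $\rho_t|O|/s_t$ of the edges. The smallest of these fractions is denoted by $\rmin$.

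In a Hamming code of length $s$, the syndrome of a vector of weight $u\ge1$ and any $u-1$ of its positions determine the last position. The number of weight-$u$ vectors with a given syndrome is therefore at most
\begin{equation}\label{eq:ham}
\frac1u\binom{s}{u-1}\le\frac{s^{u-1}}{u!}.
\end{equation}
In particular, the WEF satisfies
\begin{equation}\label{eq:hamwef}
A(z)-1\le\min\{1/s,\;sz^2\}\,e^{sz}.
\end{equation}

Each of our two constructions depends on an integer $m$, which is large but stays fixed as $N\to\infty$. In analyzing them, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$, uniformly over all $N$ that are large in terms of $m$.

\subsection{Ensemble 1}
The layered ensemble has $q$ layers, each with $\rho_tN/s_t$ CNs of type $t$. The $N$ sockets of each layer are joined to the VNs by an independent uniform bijection. Thus, if $\mathbb{L}$ is the direct sum of the local codes in a layer, the code is $\mathbb{C}=\bigcap_{\ell=1}^q\Pi_\ell\mathbb{L}$ for random permutations $\Pi_\ell$. The expected number of codewords of weight $w$ is
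\begin{equation}\label{eq:M}
M(w)=\binom Nw^{1-q}\mathrm{Coef}\big[e^{Na(z)},z^w\big]^q .
\end{equation}

\subsection{Ensemble 2}
In the unstructured ensemble, the same $qN$ sockets are joined to the $qN$ edges of the VNs by a single uniform bijection. This is Ensemble 2 of \cite{MFP} with $\lambda(x)=x^{q-1}$. Now $M(w)=\binom Nw\binom{qN}{qw}^{-1}\mathrm{Coef}[e^{qNa(z)},z^{qw}]$. Since $\binom{qN}{qw}\ge\binom Nw^q$, both ensembles satisfy
\begin{equation}\label{eq:Mbound}
M(w)\le\binom Nw^{1-q}e^{qNa(z)}z^{-qw}\qquad(z>0),
\end{equation}
and hence $M(w)\le(N+1)^{q-1}e^{NG(w/N)}$. We use the known lower bound in the following form.

\medskip
\begin{lemma}\label{lem:first}
Suppose that $q\ge3$, or that $q=2$ and all $r_t\ge3$. Then $\alpha^*>0$, and for each $\alpha<\alpha^*$ both ensembles have $\dmin>\alpha N$ w.h.p.
\end{lemma}
\begin{proof}
Let $r=\min_tr_t>p$. Then $a(z)\le K_0z^r$ for $z\le1$ and some $K_0$, so $\alpha^*>0$ by \eqref{eq:key}. Taking $z=(w/N)^{1/r}$ in \eqref{eq:Mbound} gives
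$M(w)\le[e^{qK_0}(w/N)^{q-1-q/r}]^w$.
For small $\alpha_1>0$, the sum of these bounds over $1\le w\le\alpha_1N$ tends to zero. On $[\alpha_1,\alpha]$ the maximum of $G$ is negative.
\end{proof}

\section{Minimum Distance Results for Ensemble 1}
The lower bound rests on Markov's inequality, and we begin with an inequality in the opposite direction. Its proof uses the familiar fact that planting a solution biases an instance by its number of solutions (see, e.g., \cite{Achlioptas}). Linearity then allows the planting to be undone.

\medskip
\begin{lemma}\label{lem:plant}
In Ensemble 1, if $w\ge1$ and $M(w)>0$, then
\[
\Pr(\dmin>2w)\le 2^{(q-1)w}/M(w).
\]
\end{lemma}
\begin{proof}
We may take $\Pi_1$ to be the identity. Draw independent uniform weight-$w$ words $x_1,\dots,x_q$ of $\mathbb{L}$. For $\ell\ge2$, pair the positions where $x_1$ is $1$ and $\Pi_\ell x_\ell$ is $0$ with the positions where the reverse holds, in increasing order. Let $\tau_\ell$ be the product of the resulting disjoint transpositions, of which there are at most $w$. Then $\Pi'_\ell=\tau_\ell\Pi_\ell$ maps $x_\ell$ to $x_1$.

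Given $x_1,\dots,x_q$, the $\Pi'_\ell$ are independent and uniform among permutations with this property. Indeed, multiplying $\Pi_\ell$ on the right by a permutation fixing $x_\ell$ changes neither its law nor $\tau_\ell$. So $(x_1,\Pi_2',\dots,\Pi_q')$ is uniform among tuples for which $x_1$ is a weight-$w$ word of $\mathbb{C}'=\mathbb{L}\cap\bigcap_{\ell\ge2}\Pi'_\ell\mathbb{L}$. If $X$ counts the weight-$w$ words of $\mathbb{C}'$, the law of $(\Pi'_\ell)$ therefore has density $X/M(w)$ with respect to the uniform law. Hence $X\le2^{(q-1)w}$ has probability at most $2^{(q-1)w}/M(w)$.

Suppose that $X>2^{(q-1)w}$. Associate the linear form $y\mapsto y_i+y_j$ with each transposition $(i\,j)$ used above. Two distinct weight-$w$ words of $\mathbb{C}'$ agree on all these forms. Their sum is fixed by every $\tau_\ell$, so it is a nonzero word of $\mathbb{C}$ of weight at most $2w$.
\end{proof}

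\medskip
To apply this, we must show that $M(w)$ grows quickly beyond $\alpha^*N$. We use the Griffiths--Kelly--Sherman inequality \cite{Kelly}: for a probability measure on $\mathbb{F}_2^k$ proportional to $\exp(\sum_\chi J_\chi\chi(u))$, where $\chi$ ranges over the characters and all $J_\chi\ge0$, the mean of each character is nondecreasing in each $J_\chi$.

\medskip
\begin{lemma}\label{lem:growth}
For a positive integer $b$ and $0<z<1/b$,
\[
\sff(bz)\ge\tfrac38\min\{b^2\sff(z),\;\rmin bz\}.
\]
\end{lemma}
\begin{proof}
Fix a local code with parity-check columns $\mathbf{h}_j$, and a coordinate $i$. Split its WEF as $A_{i,0}(z)+zA_{i,1}(z)$ according to the value of this coordinate, and put $\psi_i=A_{i,1}/A_{i,0}$. Let $\chi_j(u)=(-1)^{u\cdot\mathbf{h}_j}$. By Fourier inversion, $\psi_i(\tanh\beta)$ is the mean of $\chi_i$ under the measure proportional to $\exp(\beta\sum_{j\ne i}\chi_j(u))$. So on $(0,1)$ the function $\psi_i$ is nondecreasing, with values in $[0,1)$.

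Take independent $u,u'$ with parameters $\beta,\beta'$, and call the two means $\psi,\psi'$. Sending the coefficient of $\chi_i(u+u')$ to infinity makes the mean of $\chi_i(u)$ equal to $(\psi+\psi')/(1+\psi\psi')$. Sending the coefficients of all characters of $u+u'$ to infinity forces $u=u'$, and gives the mean $\psi_i(\tanh(\beta+\beta'))$. The second mean is at least the first. Thus $\operatorname{artanh}\psi_i(\tanh\beta)$ is superadditive in $\beta$. Since $\tanh b\beta\le b\tanh\beta$,
\[
\psi_i(bz)\ge\tanh(b\psi_i(z))\ge\tfrac34\min\{b\psi_i(z),1\}.
\]

Now $\sff(z)$ is the average over all sockets of $z\psi_i/(1+z\psi_i)$, which lies between $z\psi_i/2$ and $z\psi_i$. If $b\psi_i(z)\le1$ at every socket, then $\sff(bz)\ge\frac38b^2\sff(z)$. Otherwise $\psi_i(bz)\ge3/4$ on a whole orbit, and $\sff(bz)\ge\frac38\rmin bz$.
\end{proof}

\medskip
\begin{theorem}\label{thm:converse}
Consider Ensemble 1 with $q\ge3$, and let $K=10^7$. If $K\alpha^*\le(\rmin/16)^q$, then $\dmin\le K\alpha^*N$ w.h.p. In all cases, w.h.p.
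\[
\dmin\le K(16/\rmin)^q\,\alpha^*N .
\]
\end{theorem}
\begin{proof}
Since $R>0$ gives $\dmin\le N$, the first assertion implies the second. Put $z_0=e(\alpha^*)^{1/p}$. By \eqref{eq:key} and $G(\alpha^*)=0$,
\[
\int_0^{z_0}\frac{\sff(z)}{z}\,\mathrm{d}z=a(z_0)\ge e^{-p}z_0^p .
\]
As $1<p\le3/2$, we have $pe^{-p}>1/3$. So $\sff(z)\ge z^p/3$ for some $z\in(0,z_0]$. Let $b=48^2$ and $z_1=bz$. Then
\[
13z_1^p\le13(eb)^{3/2}\alpha^*\le K\alpha^* .
\]
The hypothesis gives $z_1<1$ and $z_1^{p-1}=(z_1^p)^{1/q}\le\rmin/16$. Since $b^{2-p}\ge48$, Lemma~\ref{lem:growth} yields $\sff(z_1)\ge6z_1^p$.

Choose $z_2\le z_1$ with $\sff(z_2)=6z_1^p$. Under the distribution on $\mathbb{L}$ proportional to $z_2^{\mathrm{wt}(x)}$, the weight has mean $6z_1^pN$ and variance linear in $N$. By Chebyshev's inequality, some weight $w$ with $w/N\to6z_1^p$ has probability at least $1/(2N)$. The normalizing constant is at least $1$, so $\mathbb{L}$ has at least $z_1^{-w}/(2N)$ words of weight $w$. By \eqref{eq:M},
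\[
M(w)\ge(2N)^{-q}\Big(\frac{w}{eNz_1^p}\Big)^{(q-1)w}.
\]
The fraction tends to $6/e>2$. Lemma~\ref{lem:plant} now shows that w.h.p. $\dmin\le2w\le13z_1^pN\le K\alpha^*N$.
\end{proof}

\medskip
For a single transitive local code, such as any cyclic code, $\rmin=1$ and the factor depends on $q$ alone. We next show that for mixtures the power $\rmin^{-q}$ is correct.

The construction draws on three known ideas. For sparse random linear systems, the expected number of solutions can become large before nonzero solutions typically exist \cite{Calkin,Dubois}. Codewords may be counted according to the set of CNs which they touch, as in \cite{Barg}. Lastly, there is a classical pair of inequivalent $(6,3)$ codes with the same WEF \cite{Huffman}.

\medskip
\begin{theorem}\label{thm:twins}
For each $q\ge3$ there is $c>0$ with the following property. Fix $\epsilon>0$ and a CN distribution, called the base, whose value of $\alpha^*$ is $\alpha_0^*$. For arbitrarily small $\rho>0$, one can scale the base fractions by $1-\rho$ and add two CN types in two ways, giving distributions $\mathcal{D}$ and $\mathcal{D}'$ such that:
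\begin{enumerate}
\item they have the same edge fractions, lengths and WEFs, and both have $c\rho/6\le\rmin\le\rho$;
\item Ensemble 1 for $\mathcal{D}$ has $\dmin\le2\rho^qN$ w.h.p.;
\item Ensemble 1 for $\mathcal{D}'$ has $\dmin\ge(\alpha_0^*-\epsilon)N$ w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}
The row spaces of
\[
\mathbf{B}=\left(\begin{smallmatrix}1&1&0&0&0&0\\0&0&1&1&0&0\\0&0&0&0&1&1\end{smallmatrix}\right),\qquad
\mathbf{B}'=\left(\begin{smallmatrix}1&1&1&1&0&0\\1&1&1&0&1&0\\1&1&1&0&0&1\end{smallmatrix}\right)
\]
both have WEF $1+3z^2+3z^4+z^6$. Repeat each column $b\ge2$ times, and let $\mathcal{B},\mathcal{B}'$ be the codes with these parity-check matrices. They have length $6b$, distance $2$ and, by the MacWilliams identity, the same WEF. However, if each of the six columns is kept independently with probability $1/2$, the mean ranks of $\mathbf{B}$ and $\mathbf{B}'$ are
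\begin{equation}\label{eq:ranks}
3\cdot\tfrac34=\tfrac{288}{128}
\quad\text{and}\quad
\tfrac78+\tfrac32-\tfrac78\cdot\tfrac18=\tfrac{290}{128}.
\end{equation}

Let $c$ be a small rational number, and put $\gamma=qc/(6\log2)$ and $\sigma=1-\frac{289}{128}\gamma$. All conditions placed on $c$ below depend only on $q$. With $s=2^m-1$, choose a rational $\rho$ and an integer $b$ such that, as $m\to\infty$,
\[
\frac{q(1-c)m}{s\rho^{q-1}}\to\sigma,\qquad b\rho^{q-1}\to\log2 .
\]
Give the edge fraction $(1-c)\rho$ to the Hamming code of length $s$, and call these CNs \emph{H-nodes}. Give the fraction $c\rho$ to $\mathcal{B}$ in $\mathcal{D}$ and to $\mathcal{B}'$ in $\mathcal{D}'$, and call these CNs \emph{B-nodes}. Since $\rho\to0$ and equal columns lie in one orbit, assertion 1 holds for large $m$. The design rate tends to that of the base.

Put $n=\rho^qN$. The H-nodes impose $(\sigma+o(1))n$ parity checks in total, so there are $O(n/m)$ of them. There are $(\gamma+o(1))n$ B-nodes. Call a VN \emph{outer} if it has a neighbor of a base type, and \emph{inner} otherwise. An inner VN is \emph{pure} if all its neighbors are H-nodes, and \emph{mixed} otherwise. By Chebyshev's inequality, w.h.p. there are $(1+o(1))n$ inner VNs, of which $(1-(1-c)^q+o(1))n$ are mixed and at most $q^2c^2n$ meet more than one B-node.

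Define the \emph{rank} of a B-node as the rank of its columns that belong to inner VNs. As $N\to\infty$, any fixed B-node sockets of one layer belong to inner VNs independently, each with probability $\rho^{q-1}$. Each of the six columns is thus present with probability $1/2+o(1)$. By Chebyshev's inequality, w.h.p. the average rank is within $o(1)$ of the corresponding value in \eqref{eq:ranks}.

For $\mathcal{D}$, vectors supported on the inner VNs are consequently subject to at most
\[
\big(\sigma+\tfrac{288}{128}\gamma+o(1)\big)n=\big(1-\tfrac{\gamma}{128}+o(1)\big)n
\]
independent checks. One of them is a nonzero codeword, which proves assertion 2. We treat $\mathcal{D}'$ in four steps.

\emph{Step 1: small weights.} Let $z\le\rho^{q-1}/(4q)$. For small $c$ and large $m$ we have $sz\le m/2$, $6bz\le1/2$ and $z^2\le\rho^{q-2}z^p$. By \eqref{eq:hamwef}, the H-nodes contribute to $a(z)$ at most
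\[
\rho z^2e^{m/2}\le\rho^{q-1}e^{m/2}z^p=o(z^p),
\]
because $\rho^{q-1}=O(m2^{-m})$. The WEF of $\mathcal{B}'$ is at most $1+(6bz)^2$, so the B-nodes contribute at most $6c\rho bz^2\le6cz^p$. The base contributes $O(z^2)=o(z^p)$. If $7c<e^{-p}$, it follows that $a(z)<(z/e)^p$. By \eqref{eq:key}, $\alpha^*\ge c_1\rho^q$ with $c_1=(4qe)^{-p}$. Lemma~\ref{lem:first} gives $\dmin>c_1n/2$ w.h.p.

\emph{Step 2: outer VNs.} Call a set of outer VNs \emph{admissible} if it meets no base CN exactly once. The outer support of every codeword is admissible. Let $s_0$ be the largest base length, and reveal in turn the $qy$ edges of a given set of $y\le N/(2s_0)$ VNs. An edge reaches a new type with conditional probability at most $2\rho$. It reaches a previously visited base CN with conditional probability at most $2s_0y/N$.

For an admissible set, some number $u\in[y,qy]$ of the edges reach base CNs, and at least $u/2$ of these are repeat visits. The expected number of admissible sets of size $y$ is therefore at most
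\[
\Big(\frac{eN}{y}\Big)^y3^{qy}\max_{y\le u\le qy}(2\rho)^{qy-u}\Big(\frac{2s_0y}{N}\Big)^{u/2}.
\]
The maximum is attained at an endpoint. For some $K_1=K_1(q,s_0)$, the expectation is thus at most
\[
\max\big\{K_1\rho^{q-1}(N/y)^{1/2},\;K_1(y/N)^{q/2-1}\big\}^y .
\]
Choose a positive $\beta\le1/(2s_0)$, independent of $m$, such that the second entry is at most $1/2$ for $y\le\beta N$. Put $y_0=4K_1^2\rho^{2q-2}N$, which is $o(n)$ as $q\ge3$. The bound is at most $2^{-y}$ for $y_0\le y\le\beta N$, and at most $e^{y_0}$ for $y\le y_0$. So w.h.p. the admissible sets of size at most $\beta N$ all have size $o(n)$, and there are $e^{o(n)}$ of them.

\emph{Step 3: large weights.} For $z\le1$, the new types increase $a(z)$ by at most $\rho\log2$. They therefore increase $G$ by at most $q\rho\log2$ on $(0,1/2]$. For large $m$, $G$ remains negative on $[\beta,\alpha_0^*-\epsilon]$, and w.h.p. no codeword has relative weight in this interval.

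\emph{Step 4: the remaining weights.} Let $T$ be a set containing a fraction $\xi$ of all H-nodes. By the inequality of arithmetic and geometric means, a given VN has all its neighbors in $T$ with probability at most $\pi=((1-c)\rho\xi)^q$. Any $i$ given VNs do so with probability at most $\pi^i$, so the binomial Chernoff bound applies. The number of such VNs exceeds $\pi N+m^{-1/3}n$ with probability at most $\exp(-m^{-2/3}n/3)$. There are only $e^{O(n/m)}$ sets $T$. Hence w.h.p., for every $T$, this number is at most
\begin{equation}\label{eq:pure}
\big((1-c)^q\xi^q+o(1)\big)n .
\end{equation}

Next consider the checks of the B-nodes, restricted to mixed VNs. Deleting the VNs which meet more than one B-node leaves a block-diagonal system, and each deletion lowers the sum of the ranks by at most $q$. The kernel of the restricted checks therefore has dimension at most $(D+o(1))n$, where
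\[
D=1-(1-c)^q-\tfrac{290}{128}\gamma+q^3c^2 .
\]

Condition on the whole graph except for the order of the edges at each H-node. These orders remain independent and uniform. The counts of VNs and ranks, Step 2 and \eqref{eq:pure} do not depend on them, and we assume that these estimates hold.

Call a vector a \emph{candidate} if its weight lies in $[c_1n/2,\beta N]$ and it satisfies all CNs other than the H-nodes. Consider the candidates which touch exactly the set $T$ of H-nodes. There are $e^{o(n)}$ choices for the outer part. Given this part, there are at most $2^{(D+o(1))n}$ choices for the mixed part. The pure part is supported on the VNs counted in \eqref{eq:pure}. Moreover, a candidate has weight at most $(\xi^q+qc+o(1))n$. If $qc<c_1/4$, this forces $\xi\ge\xi_0=(c_1/4)^{1/q}$.

An H-node which sees $u$ ones, $0<u<s$, is satisfied with probability at most $1/(s-u+1)$, by \eqref{eq:ham}. As the all-one word is a codeword, the probability is also at most $1/(u+1)$, and hence at most $2^{1-m}$. Only $O(n/s)$ H-nodes see $s$ ones. So each of our candidates is a codeword with probability at most $2^{-(\sigma\xi-o(1))n}$. Summing over $T$, the expected number of codewords among all candidates is at most $2^{(\max\Phi+o(1))n}$, where
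\[
\Phi(\xi)=(1-c)^q\xi^q+D-\sigma\xi,\qquad\xi_0\le\xi\le1 .
\]
This function is convex. For small $c$ we have $\Phi(1)=q^3c^2-\gamma/128<0$. Also $\Phi(\xi_0)\to\xi_0^q-\xi_0<0$ as $c\to0$. Thus $\max\Phi<0$ for small $c$, and assertion 3 follows.
\end{proof}

\medskip
By \eqref{eq:M}, $\mathcal{D}$ and $\mathcal{D}'$ have the same $M(w)$ for every $N$ and $w$. Any valid lower bound on the typical relative distance that uses only $q$, the edge fractions, the lengths and the WEFs is at most $2\rho^q$ for both. For a fixed base it therefore loses a factor of order at least $\rmin^{-q}$ on $\mathcal{D}'$. By Theorem~\ref{thm:converse}, for $q\ge3$ the worst-case loss of $\alpha^*$ has the best possible order in $\rmin$ among all such bounds.

\medskip
\begin{example}
Take the $(3,6)$-regular LDPC ensemble as base, so that $\alpha_0^*\approx0.0227$. Changing an arbitrarily small fraction of the CNs makes $\alpha^*$ arbitrarily small, yet for $\mathcal{D}'$ we still have $\dmin\ge0.022N$ w.h.p. Next take regular LDPC bases of a fixed rational rate. As $q$ grows, $\alpha_0^*$ tends to the Gilbert--Varshamov distance \cite{Gallager}. One and the same average weight distribution then describes an ensemble which nearly attains the Gilbert--Varshamov bound and an ensemble of almost zero relative distance.
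\end{example}

\section{Minimum Distance Results for Ensemble 2}
We now compare the two ensembles for $q=2$, using a mixture of three Hamming codes. Put
\[
s_1=2^m-1,\quad\kappa=\frac{m\log2}{s_1},\quad\kappa'=\frac{2.9}{e}\,\kappa,\quad n=\kappa^2N .
\]
Choose a Hamming length $s_2$ with $\sqrt m\le\kappa's_2\le3\sqrt m$, and let $\omega=\lfloor\kappa's_2\rfloor$. Types $1$, $2$ and $3$ are the Hamming codes of lengths $s_1$, $s_2$ and $15$. Their rational edge fractions satisfy
\begin{equation}\label{eq:mix}
\rho_1/\kappa\to2.905,\qquad\rho_2e^{\omega}\to1,\qquad\rho_3=1-\rho_1-\rho_2
\end{equation}
as $m\to\infty$. The design rate tends to $7/15$. Note that both $\kappa e^{O(\omega)}$ and $e^{O(\omega)}/s_2$ tend to zero.

Informally, type 1 is slightly cheaper for a codeword than type 2, but a typical graph has too few VNs joining two type-1 CNs for this to be fully exploited. In Ensemble 1 a codeword can use type 1 in one layer and type 2 in the other, and so needs no such VNs. In Ensemble 2 it is costly to avoid them.

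For $q=2$, the VNs of Ensemble 2 are the pairs of a uniform perfect matching of the $2N$ sockets. We need the following estimate for such matchings.

\medskip
\begin{lemma}\label{lem:match}
Let $0\le\nu\le3\kappa$. In a uniform perfect matching of $2N-O(n)$ sockets, let $Y$ count the pairs inside a fixed set $S$ of $2\nu N-O(n)$ sockets, where both $O(n)$ terms are nonnegative. For $|\theta|\le1$,
\[
\log\Ex e^{\theta Y}\le\nu^2N(e^\theta-1)+O(\sqrt\kappa\,n).
\]
\end{lemma}
\begin{proof}
Repeatedly reveal the partner of an unmatched socket of $S$. At step $l$ the partner lies in $S$ with conditional probability at most $(1+O(\kappa))(|S|-l)_+/(2N)$. Until $y_1=\lceil\kappa^{3/2}N\rceil$ pairs inside $S$ have been found, this probability is at least $(|S|-l-y_1)_+/(2N)$. Each bound sums over $l$ to $\nu^2N+O(\sqrt\kappa\,n)$. So $Y$ is stochastically dominated by a sum of independent Bernoulli variables with such a mean, which settles $\theta\ge0$. It also dominates the minimum of $y_1$ and another such sum. This settles $\theta<0$, since then $\theta y_1\le\nu^2N(e^\theta-1)$.
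\end{proof}

\medskip
\begin{theorem}\label{thm:layers}
Let $q=2$, and take the CN distribution \eqref{eq:mix} with $m$ sufficiently large. Then w.h.p.
\begin{align*}
\dmin&\le2.91\,\kappa^2N&&\text{in Ensemble 1},\\
\dmin&\ge3\,\kappa^2N&&\text{in Ensemble 2}.
\end{align*}
\end{theorem}

\begin{proof}[Proof for Ensemble 1]
Let $V$ be the set of $\rho_1N$ VNs joined to type-1 CNs in the first layer. Reveal $V$ and the whole second layer. Call a type-2 CN of the second layer \emph{useful} if it has a local codeword of weight $\omega$ supported in $V$.

We first count useful CNs. Let $A_u$ be the number of weight-$u$ words of $\code_2$. Since this code is perfect,
\[
\omega A_\omega=\binom{s_2}{\omega-1}-A_{\omega-1}-(s_2-\omega+2)A_{\omega-2}.
\]
With \eqref{eq:ham}, this gives $A_\omega=(1+o(1))s_2^{\omega-1}/\omega!$. As $N\to\infty$, any fixed sockets of the second layer lead to $V$ independently, each with probability $\rho_1$. Put $\eta=\log(2.905/2.9)>0$ and $\Lambda=\rho_1s_2=(e^{1+\eta}+o(1))\omega$.

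Given that one local word of weight $\omega$ is supported in $V$, the expected number of others is at most $2^\omega e^\Lambda/s_2=o(1)$. To see this, fix the intersection with the given word and apply \eqref{eq:ham} to the nonempty remainder. By the second moment inequality, a CN is useful with probability at least $(1-o(1))A_\omega\rho_1^\omega$. By Chebyshev's inequality and Stirling's formula, w.h.p. the number of useful CNs is at least
\[
(1-o(1))\frac{\rho_2N\Lambda^\omega}{s_2^2\,\omega!}=n\,e^{(1+\eta+o(1))\omega}.
\]

The type-1 CNs of the first layer impose $P=m\rho_1N/s_1$ checks, and $P\log2=\kappa\rho_1N$. Set
\[
j=\lceil\kappa\rho_1N/\omega\rceil,\qquad w=j\omega,\qquad J=\lceil je^{(1+\eta/2)\omega}\rceil .
\]
Then $2^P\le e^w$ and $w\le2.91n$. Choose $J$ useful CNs and one word as above from each. These words have disjoint supports. Let $v_1,\dots,v_J\in\mathbb{F}_2^P$ be their syndromes in the first layer. It suffices to find $j$ syndromes which sum to zero.

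The $J\omega$ VNs involved receive type-1 sockets by sampling without replacement. This is sampling with replacement, conditioned on an event of probability at least $\exp(-(J\omega)^2/(\rho_1N))=e^{-o(j)}$. So it is enough to bound the failure probability by $2^{1-j}$ when the sockets are independent.

For $u\in\mathbb{F}_2^P$, let $F(u)$ be the average of $\prod_{i\in I}(-1)^{u\cdot v_i}$ over all $j$-subsets $I$ of $\{1,\dots,J\}$. The number of solutions is
\begin{equation}\label{eq:fourier}
2^{-P}\binom Jj\sum_uF(u).
\end{equation}
Write $u$ as $P/m$ blocks, one for each CN, and let $\xi$ be the fraction of zero blocks. The column $\mathbf{h}$ of a uniform socket has
\[
\phi(u):=\Ex(-1)^{u\cdot\mathbf{h}}=\xi-(1-\xi)/s_1 ,
\]
and $\Ex(-1)^{u\cdot v_i}=\phi(u)^\omega$. Let $U$ be the set of $u$ with $\xi\le0.7$.

We claim that the terms outside $U$ are positive. Up to a positive factor, $F(u)$ is the Krawtchouk polynomial of degree $j$ and length $J$, evaluated at $|\{i:u\cdot v_i=1\}|$. This polynomial is positive at $0$, and all its zeros lie within $\sqrt{jJ}$ of $J/2$ \cite{Levenshtein}. Hence $F(u)>0$ whenever
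\[
\frac1J\sum_{i=1}^J(-1)^{u\cdot v_i}>2\sqrt{j/J}.
\]
For $u\notin U$ the left side has mean at least $0.69^\omega$, and the right side is at most $2e^{-\omega/2}<0.69^\omega/2$. By Hoeffding's inequality the condition fails with probability at most $\exp(-J\,0.69^{2\omega}/8)\le e^{-2w}$, since $0.69^2e>1$. Thus, except with probability $e^{-w}$, we have $\sum_{u\notin U}F(u)\ge F(0)=1$.

It remains to bound $W=\sum_{u\in U}F(u)$. There are at most $e^{w/m}$ patterns of zero blocks, and each is shared by at most $e^{(1-\xi)w}$ vectors. Also $|\phi(u)|\le\max\{\xi,1/s_1\}$. Since $\xi e^{1-\xi}$ is at most $1$, and is below $0.95$ for $\xi\le0.7$,
\begin{align*}
\Sigma&:=\sum_u|\phi(u)|^w\le e^{w/m},\\
\Sigma_U&:=\sum_{u\in U}|\phi(u)|^w\le e^{w/m}\,0.95^w .
\end{align*}
Two uniform $j$-subsets share exactly $i$ elements with probability at most $\binom ji(j/J)^i$. Such a pair contributes
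\[
\sum_{u,u'\in U}\phi(u+u')^{\omega i}\big(\phi(u)\phi(u')\big)^{\omega(j-i)}
\]
to the average defining $\Ex W^2$. By H\"older's inequality this is at most $(2^P\Sigma)^{i/j}(\Sigma_U^2)^{1-i/j}$. Therefore
\begin{align*}
\Ex W^2&\le\Big[\frac jJ(2^P\Sigma)^{1/j}+\Sigma_U^{2/j}\Big]^j\\
&\le\big[e^{2\omega/m}\big(e^{-\eta\omega/2}+0.95^{2\omega}\big)\big]^j\le2^{-j}.
\end{align*}
So $|W|<1$ except with probability $2^{-j}$. It follows that \eqref{eq:fourier} is positive except with probability $e^{-w}+2^{-j}\le2^{1-j}$.
\end{proof}

\begin{proof}[Proof for Ensemble 2]
By \eqref{eq:hamwef} and \eqref{eq:mix},
\begin{equation}\label{eq:small}
\begin{aligned}
(\rho_1/s_1)(A^{(1)}(\kappa)-1)&=O(\kappa^2/m),\\
(\rho_2/s_2)(A^{(2)}(\kappa')-1)&=O(\kappa^2/\omega^2),\\
A^{(3)}(\kappa')-1&=O(\kappa^3).
\end{aligned}
\end{equation}
All three codes have distance $3$, and $\kappa<\kappa'$. Hence $a(z)=o(z^2)$ uniformly for $z\le\kappa$. For $\alpha\le2.7\kappa^2$, the choice $z=\sqrt{\alpha/2.7}$ gives $G(\alpha)\le\alpha(\log(2.7/e)+o(1))<0$. By Lemma~\ref{lem:first}, only the weights $2.7n\le w\le3n$ need to be excluded.

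Let $T$ be the set of all sockets of some collection of type-1 CNs, and write $|T|=2\nu N$, so that $\nu\le\rho_1$. There are $e^{O(n/m)}$ such sets. Lemma~\ref{lem:match} with $\theta=m^{-1/2}$ and a union bound show that w.h.p.
\begin{equation}\label{eq:good}
\text{every $T$ contains at most $\nu^2N+m^{-1/4}n$ pairs.}
\end{equation}

A codeword of weight $w$ is a set $X$ of $2w$ sockets which satisfies every CN and is matched to itself. Let $T$ consist of the sockets of the type-1 CNs that $X$ touches. Suppose that $X$ contains $2xw$ sockets of type 1, and $yw$ pairs with both sockets of type 1. Put $v=\kappa\nu N/w$, so that $v\le1.1$. There are $e^{o(n)}$ choices of $(w,x,y,T)$. For each of them we bound the expected number of codewords on the event \eqref{eq:good}, as a product of four factors.

\emph{1) The type-1 part.} Each CN in $T$ carries a nonzero word. By \eqref{eq:hamwef}, there are at most $z^{-2xw}(e^{s_1z}/s_1)^{|T|/s_1}$ choices, for any $z>0$. With $z=2xw/|T|$, this is
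\[
\kappa^{-2xw}\exp\big(-2w\Delta+o(n)\big),
\]
where $\Delta=x\log(x/v)-x+v$. If $T$ is empty, the bound holds with $x=v=\Delta=0$. By Taylor's theorem and $\max\{x,v\}\le1.1$, we have $2\Delta\ge0.9(x-v)^2$.

\emph{2) The other types.} By \eqref{eq:small}, there are at most $(\kappa')^{-2(1-x)w}e^{o(n)}$ choices for the rest of $X$.

\emph{3) The matching on $X$.} The set $X$ is matched to itself with probability $\binom Nw/\binom{2N}{2w}\le(w/(eN))^we^{o(n)}$. Given this, the value $y$ has probability
\[
\binom{w}{yw,\;2(x-y)w,\;(1-2x+y)w}\frac{2^{2(x-y)w}}{\binom{2w}{2xw}} .
\]
This equals $e^{-wH+o(n)}$, where $H$ is the relative entropy of $(y,x-y,x-y,1-2x+y)$ with respect to the product of two Bernoulli$(x)$ laws. Pinsker's inequality gives $H\ge8(y-x^2)^2$.

\emph{4) The matching outside $X$.} This matching is still uniform. Under \eqref{eq:good}, the number $Y$ of pairs inside $T\setminus X$ is at most $\nu^2N-yw+o(n)$. Apply Markov's inequality and Lemma~\ref{lem:match} with $\theta=-0.3$. Since $\nu^2N=v^2w^2/n\le3v^2w$ and $3(e^{-0.3}-0.7)<0.123$, this has probability at most
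\[
\exp\big(w(0.123v^2-0.3y)+o(n)\big).
\]

As $w\le3\kappa^2N$, the product of the four factors is at most $e^{w\Gamma+o(n)}$, where
\begin{align*}
\Gamma={}&\log(3/e)-2(1-x)\log(2.9/e)\\
&-8(y-x^2)^2-0.3y\\
&+0.123v^2-0.9(v-x)^2 .
\end{align*}
The first line is at most $-0.0308+0.13x$. Maximizing over $y$ shows that the second is at most $0.0029-0.3x^2$. Maximizing over $v$ shows that the third is at most $0.143x^2$. Hence
\[
\Gamma\le-0.0279+0.13x-0.157x^2<-0.0009 .
\]
For large $m$, the sum over $(w,x,y,T)$ tends to zero as $N\to\infty$. Since \eqref{eq:good} holds w.h.p., the theorem follows.
\end{proof}

\end{document}
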